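# Global Convergence of Stochastic Gradient Descent without a Cooling Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that gradient descent with added Gaussian noise can converge to the global minimum of a nonconvex function with no cooling schedule, no memory, and no information about the minimum value. The standard deviation of the noise is one explicit function of the current objective value and gradient norm, so the iterates form a time-homogeneous Markov chain. For every periodic Morse function, every stable constant step size and every $0<\kappa<1$, the $n$-th iterate lies within $\exp(-n^\kappa)$ of a global minimizer outside an event of algebraically small probability. We also determine which rates are possible. The exponent of our algorithm is the mass that a freely chosen probability distribution assigns to the gap between the two lowest critical values. Conversely, the exponents of any globally convergent rule of this kind are bounded by those of some distribution. In contrast, noise that depends only on the iteration number and, monotonically, on the objective value has logarithmic accuracy at best, unless it is tuned to the objective.

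## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ have gradient $G=\nabla f$. The usual way to help gradient descent out of local minima is to add noise,

$$X_{n+1}=X_n-\eta_nG(X_n)+\sigma_n\psi_n,\tag{1.1}$$

where the $\psi_n$ are independent standard Gaussian vectors. The classical theory [5, 13, 14, 15] concerns the cooling schedule, that is, how the noise decays with $n$. At constant temperature the iterates do not converge, and under fast cooling they can freeze in the wrong well. The schedules that work are logarithmic and require a bound on the energy barriers; see [20] for rates.

Engquist, Ren and Yang [8] let the noise depend on the state as well:

$$X_{n+1}=X_n-\eta G(X_n)+\sigma_n(f(X_n))\,\psi_n.\tag{1.2}$$

Their AdaVar algorithm uses a small variance below a cutoff $f_n$ and a large variance above it. They prove algebraic convergence, in space and in probability, when the large variance is infinite. However, the cutoffs must decrease to the minimum value $f^*$, at a speed dictated by the volumes of the sublevel sets. Their theorem thus uses three resources together: state dependence, a schedule, and global information about $f$. This raises the question of what state dependence can achieve by itself.

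We answer this question for the *autonomous* iteration

$$X_{n+1}=X_n-\eta G(X_n)+\sigma\big(f(X_n),|G(X_n)|\big)\,\psi_n.\tag{1.3}$$

It uses the same evaluations as (1.2). It does not count iterations, store an earlier value, compare two points, or reject a step. Global convergence may seem impossible for (1.3). To converge, it must almost switch off the noise at the bottom of the lowest well, and it cannot distinguish that well from an identical nonglobal well of another function.

Our main result, Theorem 2.1, is that one explicit function $\sigma$ nevertheless works for all periodic Morse functions, with an algebraic rate in probability and a stretched exponential rate in space. The rule has two stages, as in [8], but the gradient norm takes the place of the iteration number, and the large variance may be finite. Every well is eventually left. The time spent in a well has a power-law tail with infinite mean, and the power is set by the objective value at the bottom. The lowest well has the heaviest tail and absorbs the probability.

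Two converse results complete the picture. Theorem 2.2 shows that our family of rules achieves the best exponents available to (1.3). Proposition 2.3 shows that the global information in [8] cannot be dispensed with: without it, no monotone rule (1.2) converges algebraically in space.

The time-homogeneous noisy descent methods known to us either use the value $f^*$ or assume that the noise vanishes at that value. This is the case for the "fraudulent" diffusions of Benaïm and Miclo [2], for noise of machine learning type [21], and for the randomized Newton method of Huynh and Engquist [16]. The derivative-free theory of [9] also assumes that $f^*$ is known. For nearly convex functions, an outer loop can estimate a lower bound in its place [1]. The state-dependent temperature of [11] comes from a control problem for the given $f$. Methods that retain a second point, such as elitist random search, replica exchange [7] and best-state Langevin dynamics [17], can return that point with much smaller failure probability. They rely on memory and comparison, which (1.3) lacks.

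Our mechanism has precedents elsewhere. Trapping with infinite mean is the basis of Bouchaud's model of aging [3]. Random walks whose waiting-time exponent varies in space aggregate where the exponent is smallest [10, 19]. Pavlyukevich [18] used Lévy noise with a value-dependent stability index, together with a cooling schedule, for global search. In these works the heavy tails are built into the model. Here they must be produced from Gaussian steps without a timer, with an exponent that does not depend on the unknown Hessian.

Section 2 states the results. Section 3 proves convergence, Section 4 proves optimality, and Section 5 discusses limitations and open questions.

## 2. Statement of Main Result

Fix $d\ge1$ and a step size $\eta>0$. As in [9], we work on a torus $\mathbb T=\mathbb R^d/\Lambda\mathbb Z^d$. A step with $\sigma=\infty$ means a uniform sample from $\mathbb T$. Let $\mathcal F$ be the class of functions $f\in C^2(\mathbb T)$, with arbitrary period $\Lambda>0$, that satisfy the following assumptions.

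- **A1** The Hessian $\nabla^2f(z)$ is invertible at every critical point $z$.
- **A2** All eigenvalues of $\eta\nabla^2f(z)$ are less than $2$ at every critical point $z$.

Assumption A1 is generic, and A2 holds if $\eta<2/L$, where $L$ is a Lipschitz constant of $G$. Let $Z$ be the finite set of critical points and $Z^*$ the set of global minimizers. Write $f^*=\min f$, and let $f^\sharp$ be the smallest critical value greater than $f^*$.

The noise is defined as follows. None of the choices involves $f$, $\Lambda$ or $\eta$.

- **B1** Choose $\sigma^+\in[1,\infty]$ and a strictly increasing function $\alpha:\mathbb R\to(0,1)$, for example $\alpha(u)=\frac12+\frac1\pi\arctan u$.
- **B2** Set $\varepsilon_0=\infty$ and $\rho_0=1$. For $k\ge1$, set
$$\varepsilon_k=\rho_{k-1}e^{-k^2/d},\qquad \rho_k=\varepsilon_k\exp(-e^{k^2}).$$
- **B3** Set $\sigma(u,0)=\sigma^+$. For $\varepsilon_{k+1}<g\le\varepsilon_k$, set
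$$\sigma(u,g)=\begin{cases}\sigma^+,& g<\varepsilon_{k+1}e^{2k\alpha(u)/d},\\ \rho_k,&\text{otherwise.}\end{cases}\tag{2.1}$$

For fixed $g$, rule (2.1) uses the large variance when $u$ is above a cutoff and the small variance when it is below. Using one-sided limits, put

$$\alpha_1=\alpha(f^*+),\qquad \alpha_2=\alpha(f^\sharp-),\qquad \gamma=\alpha_2-\alpha_1 .$$

Then $0<\alpha_1<\alpha_2<1$.

**Theorem 2.1.** *Let $f\in\mathcal F$, and let $X_n$ follow (1.3) with B1–B3 from any starting point. For every $\kappa\in(0,1)$,*

$$\mathbb P\big(\operatorname{dist}(X_n,Z^*)>\exp(-n^\kappa)\big)\le n^{-(1-\kappa)\gamma+o(1)}.\tag{2.2}$$

*Consequently, for every $M>0$,*

$$\mathbb P\big(\operatorname{dist}(X_n,Z^*)>n^{-M}\big)\le n^{-\gamma+o(1)}.\tag{2.3}$$

*If $f^\sharp$ is the value of a local minimum and $\alpha$ is continuous at $f^\sharp$, then equality holds in (2.3).*

If $\alpha$ is a distribution function, then $\gamma$ is the probability of the interval $(f^*,f^\sharp)$. The exponent does not depend on the dimension, the Hessians or the barrier heights, although the $o(1)$ term does, and it also depends on $X_0$. A good guess of the gap gives an exponent close to $1$. A bad guess still gives algebraic convergence.

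This form of the exponent is unavoidable. Call a noise rule *universal* if $\operatorname{dist}(X_n,Z^*)\to0$ in probability for every $f\in\mathcal F$ and every starting point. For a universal rule and $a<b$, let $\gamma_\sigma(a,b)$ be the supremum of all $\beta\ge0$ such that

$$\mathbb P\big(\operatorname{dist}(X_n,Z^*)>r\big)=O(n^{-\beta})$$

for every $r>0$, every starting point, and every $f\in\mathcal F$ with $f^*=a$ and $f^\sharp\ge b$.

**Theorem 2.2.** *Let $\sigma:\mathbb R\times[0,\infty)\to[0,\infty]$ be any Borel function for which (1.3) is universal. Then there is a nondecreasing function $\alpha:\mathbb R\to[0,1]$ such that*

$$\gamma_\sigma(a,b)\le\alpha(b)-\alpha(a)\qquad\text{for all }a<b.$$

Suppose that all exponents $\gamma_\sigma(a,b)$ are positive. Then this $\alpha$ is admissible in B1. By Theorem 2.1, rule (2.1) matches or exceeds the exponents of $\sigma$ for all $a<b$ outside the countable set of jumps of $\alpha$. Theorem 2.2 also refines, for autonomous rules, the $n^{-1}$ barrier discussed in [8, Section 2]: the exponents of disjoint gaps sum to at most $1$.

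Finally, the iteration number is no substitute for the gradient norm.

**Proposition 2.3.** *Let $\sigma_n:\mathbb R\to[0,\infty]$ be nondecreasing functions for which (1.2) is universal. Then, for every $f\in\mathcal F$ and every starting point,*

$$\limsup_{n\to\infty}\mathbb P\big(\operatorname{dist}(X_n,Z^*)>(\log n)^{-1/2}\big)=1.$$

Here and later we use an elementary fact. A Gaussian step on $\mathbb T$ with standard deviation at least $s\in(0,1]$ has a density $p$ satisfying

$$0<c(s)\le p\le Cs^{-d}.\tag{2.4}$$

*Proof.* We claim that $\limsup_n\sigma_n(a)\sqrt{\log n}=\infty$ for every $a$. Suppose instead that $\sigma_n(a)\le K/\sqrt{\log n}$ for large $n$. On a large torus, choose $h\in\mathcal F$ with $\max h\le a$ and a point $z$ with $h(z)>\min h$, such that $h(x)=h(z)+|x-z|^2/(4\eta)$ on the closed ball $B$ of radius $6K$ about $z$.

In $B$, the gradient step for $h$ halves the distance to $z$. Each step from $B$ therefore stays in $B$ with probability bounded below. For large $n$, it leaves $B$ with probability at most $\mathbb P(|\psi_n|^2>9\log n)=O(n^{-2})$. So the iterates stay in $B$ forever with positive probability, contradicting universality.

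Apply the claim with $a=f^*$ and put $s_n=\min\{1,\sigma_n(f^*)\}$. Along a subsequence, $s_n\sqrt{\log n}\to\infty$. By monotonicity and (2.4), the probability that $X_{n+1}$ is within $(\log n)^{-1/2}$ of $Z^*$ is at most $C(s_n\sqrt{\log n})^{-d}$, which tends to zero along this subsequence. ∎

## 3. Convergence Proof

Write $x^+=x-\eta G(x)$, let $P(x,\cdot)$ be the transition kernel, and let $|A|$ denote the Lebesgue measure of a set $A$. The *hot set* $H$ consists of $Z$ and the points where the first case of (2.1) applies. Define

$$D_k=\{x:|G(x)|\le\varepsilon_k\},\qquad L_k=D_k\setminus(D_{k+1}\cup H).$$

The hot set and the *levels* $L_0,L_1,\dots$ partition $\mathbb T$. On $L_k$ the noise is $\rho_k$. Let

$$T=1+\min\{t\ge0:X_t\in H\}.$$

We call $X_0,\dots,X_{T-1}$ a *cycle*. Until the end of the proof, $\mathbb P$ refers to a uniformly distributed $X_0$, and $\mathbb P_x$ to $X_0=x$.

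The idea is as follows. Near a local minimizer with value $u$, the iterate stays on level $k$ for about $e^{k^2}$ steps, until it happens to land very close to the minimizer. The Gaussian density is nearly flat on that scale, so volume decides whether it lands in $H$ or on the next level. The next level is chosen with probability of order $e^{-2k\alpha(u)}$. Level $k$ is thus reached with probability about $e^{-\alpha(u)k^2}$, and the time in the well has a tail of about $n^{-\alpha(u)}$. Sections 3.1 and 3.2 prove these statements. Section 3.3 passes from one cycle to the whole trajectory.

### 3.1. Property One: The Time Spent on a Level

Positive constants $c,C$ may depend on $f$, $\eta$ and the rule, but not on $k$ or $n$. By A1 and A2, there are disjoint closed balls $U_z$ centered at the points $z\in Z$ on which

$$c|x-z|\le|G(x)|\le C|x-z|,\qquad \eta\nabla^2f(x)\preceq(2-c)I.$$

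If $z$ is a local minimizer, we also arrange that $\|I-\eta\nabla^2f\|\le1-c$ on $U_z$. By the inverse function theorem, for small $0\le s<s'$,

$$c(s'^d-s^d)\le\big|\{x\in U_z:s<|G(x)|\le s'\}\big|\le C(s'^d-s^d).\tag{3.1}$$

In particular, $|H|>0$.

Let $J$ be a sufficiently large integer. For $k\ge J$ we have $D_k\subset\bigcup_zU_z$, and we write $D_k^z=D_k\cap U_z$ and $L_k^z=L_k\cap U_z$. Put

$$W_k^z=\{x\in U_z:|G(x)|\le\rho_ke^{-k^2/d}\}.$$

Since $\varepsilon_{k+1}e^{2k/d}<\rho_ke^{-k^2/d}$, we have $D_k^z\setminus L_k^z\subset W_k^z$.

Call a step from $L_k$, with $k\ge J$, *regular* if $|\psi|^2\le\varepsilon_k/\rho_k$. The noise in a regular step has size $o(\varepsilon_k)$. By Markov's inequality, a step is irregular with probability at most $d\exp(-e^{k^2})\le e^{-k^3}$.

**Lemma 3.1.** *Let $k\ge J$, $z\in Z$ and $x\in L_k^z$.*

*(i) A regular step from $x$ lands in $U_z\cap(D_k\cup H)$. If $z$ is a local minimizer, it lands in $D_k^z$.*

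*(ii) For Borel sets $A,B\subset W_k^z$ with $|B|>0$,*
$$P(x,A)\le C\frac{|A|}{|B|}P(x,B)+Ce^{-k^3}.$$

*(iii) If $z$ is a local minimizer, then $P(x,\mathbb T\setminus L_k^z)\le Ce^{-k^2}$.*

*Proof.* (i) The landing point $y$ lies in $U_z$ and satisfies $|G(y)|\le C\varepsilon_k$. For large $k$,
$$C\varepsilon_k<\varepsilon_ke^{2(k-1)\alpha(f^*)/d}<\varepsilon_{k-1}.$$
Hence $|G(y)|>\varepsilon_k$ implies $y\in H$. At a local minimizer we have $|G(x^+)|\le(1-c)|G(x)|$, and the noise changes the gradient by $o(\varepsilon_k)$.

(ii) Steps that wrap around the torus are irregular, so we may use the Gaussian density in $\mathbb R^d$. The set $W_k^z$ lies within $C\rho_ke^{-k^2/d}$ of $z$. If $|x^+-z|\le\rho_ke^{k^2/d}$, then $|y-x^+|^2$ varies by at most $C\rho_k^2$ over $y\in W_k^z$. The density then varies by a bounded factor on this set. Otherwise, landing in $W_k^z$ requires $|\psi|\ge\frac12e^{k^2/d}$, which has probability at most $e^{-k^3}$.

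(iii) By (i), a regular step that leaves $L_k^z$ lands in $W_k^z$. By (2.4) and (3.1), $P(x,W_k^z)\le Ce^{-k^2}$. ∎

The next estimate also covers saddle points and maxima.

**Lemma 3.2.** *Let $k\ge J$ and $z\in Z$, and let $\tau$ be the exit time from $L_k^z$. Then $\mathbb E_x\tau\le Ce^{(k+1)^2}$ for all $x\in L_k^z$.*

*Proof.* Define
$$V(y)=\operatorname{arsinh}\frac{f(y)-f(z)}{\rho_k^2}.$$
By B2, $\log(1/\rho_k)\le Ce^{k^2}$, so $|V|\le Ce^{k^2}$ on $\mathbb T$. For $x\in L_k^z$, put $r=|G(x)|/\rho_k$ and $y=x^++\rho_k\psi$. Both $x$ and $y$ are within $C\rho_k(r+|\psi|)$ of $z$. Since $G(z)=0$ and the Hessian is bounded,

$$|V(y)-V(x)|\le C\log(2+r+|\psi|).\tag{3.2}$$

Taylor's formula and $\eta\nabla^2f\preceq(2-c)I$ give $f(x^+)\le f(x)-c|G(x)|^2$. Also $|G(x^+)|\le C|G(x)|$. So there is $c_1>0$ such that $|\psi|\le c_1r$ implies $f(y)\le f(x)-c\rho_k^2r^2$. Moreover, $|f(x)-f(z)|\le C\rho_k^2r^2$. For $r\ge1$, the derivative of $\operatorname{arsinh}$ is at least $cr^{-2}$ on $[-Cr^2,Cr^2]$. Hence $V(y)-V(x)\le-c$ whenever $r\ge1$ and $|\psi|\le c_1r$.

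By (3.2), the contribution of $\{|\psi|>c_1r\}$ to the expected increment tends to zero as $r\to\infty$, uniformly in $k$. Thus there is a constant $K$ such that

$$\mathbb E_xV(X_1)-V(x)\le-c+C\,\mathbf 1_{\{|G(x)|\le K\rho_k\}},\qquad x\in L_k^z.\tag{3.3}$$

If $|G(x)|\le K\rho_k$, then
$$P(x,D_{k+1}^z)\ge c(\varepsilon_{k+1}/\rho_k)^d=ce^{-(k+1)^2}.$$
The expected number of visits to such points before $\tau$ is therefore at most $Ce^{(k+1)^2}$. Summing (3.3) up to $\tau\wedge m$ gives $c\,\mathbb E_x(\tau\wedge m)\le2\sup|V|+Ce^{(k+1)^2}$. Let $m\to\infty$. ∎

**Lemma 3.3.** *Let $N_k=\#\{t<T:X_t\in L_k\}$. Then $\sup_x\mathbb E_xN_k\le Ce^{(k+1)^2}$ for all $k\ge0$.*

*Proof.* Start at a point of $\bigcup_{k\ge J}L_k$, and follow the chain until it takes an irregular step or reaches $H$. Call this a run. By Lemma 3.1(i), a run stays near one critical point and its level index never decreases. By Lemma 3.2, it spends an expected time at most $Ce^{(k+1)^2}$ on level $k$.

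A run therefore ends with an irregular step with probability at most $C\sum_{k\ge J}e^{(k+1)^2-k^3}$. We now fix $J$ so large that this is at most $1/2$. By the strong Markov property, the expected number of runs in a cycle is at most $2$. This proves the claim for $k\ge J$.

From the levels $k<J$, each step reaches $H$ with probability bounded below, by (2.4). The expected total time on these levels is thus bounded. ∎

It follows that, for $k\ge J$,

$$\mathbb P\Big(\text{the cycle has an irregular step from }\bigcup_{j\ge k}L_j\Big)\le C\sum_{j\ge k}e^{(j+1)^2-j^3}\le Ce^{-k^3/2}.\tag{3.4}$$

### 3.2. Property Two: Lower Wells Have Heavier Tails

Put $a_z=\alpha(f(z)+)$ if $z$ is a local minimizer, and $a_z=\alpha(f(z)-)$ for the other critical points. Then $a_z=\alpha_1$ on $Z^*$ and $a_z\ge\alpha_2$ on $Z\setminus Z^*$.

**Lemma 3.4.** *For $z\in Z$, let $r_k(z)=\mathbb P(X_t\in D_k^z\text{ for some }t<T)$. Then $r_k(z)\le e^{-(a_z-o(1))k^2}$.*

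*Proof.* Fix $0<a<a_z$. For large $k$, the set
$$S_k=\{y\in U_z:\varepsilon_{k+1}<|G(y)|\le\varepsilon_{k+1}e^{2ka/d}\}$$
lies in $H\cap W_k^z$. By (3.1), $|S_k|\ge ce^{2ka}|D_{k+1}^z|$. Lemma 3.1(ii) gives

$$P(x,D_{k+1}^z)\le Ce^{-2ka}P(x,H)+Ce^{-k^3},\qquad x\in L_k^z.\tag{3.5}$$

The first visit of the cycle to $D_{k+1}^z$ can occur in four ways.

1. It occurs at time $0$. This has probability at most $C\varepsilon_{k+1}^d$.
2. It comes from a level $j<k$. By (2.4), each such step has probability at most $C(\varepsilon_{k+1}/\rho_{k-1})^d\le Ce^{-k^3}$. By Lemma 3.3, the total is at most $Ce^{-k^3/2}$.
3. It comes from a level $j\ge k$ near another critical point. Such a step is irregular, so (3.4) applies.
4. It comes from $L_k^z$. Here we sum (3.5) over the visits to $L_k^z$. A cycle contains at most one step from $L_k^z$ into $H$, and none unless it visits $D_k^z$. The total is at most $Ce^{-2ka}r_k(z)+Ce^{-k^3}\mathbb EN_k$.

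Altogether,
$$r_{k+1}(z)\le Ce^{-2ka}r_k(z)+Ce^{-k^3/2}.$$
The numbers $\tilde r_k=e^{ak^2}r_k(z)$ thus satisfy $\tilde r_{k+1}\le C\tilde r_k+C$, and so grow at most exponentially in $k$. Let $a\uparrow a_z$. ∎

**Lemma 3.5.** *If $z$ is a local minimizer, then*
$$\mathbb P\big(T>n\text{ and }X_0,\dots,X_n\in U_z\big)\ge n^{-a_z-o(1)}.$$

*Proof.* Fix $a_z<a<1$. For large $k$,
$$D_k^z\setminus L_k^z\subset A_k:=\{y\in U_z:|G(y)|\le\varepsilon_{k+1}e^{2ka/d}\}\subset W_k^z.$$
The set $L_{k+1}^z$ contains all $y\in U_z$ with $\rho_{k+1}<|G(y)|\le\varepsilon_{k+1}$. Hence $|A_k|\le Ce^{2ka}|L_{k+1}^z|$. By Lemma 3.1(i) and (ii),

$$P(x,\mathbb T\setminus L_k^z)\le Ce^{2ka}P(x,L_{k+1}^z)+Ce^{-k^3},\qquad x\in L_k^z.$$

Sum this inequality up to the exit time $\tau$ from $L_k^z$. Lemma 3.2 yields
$$1\le Ce^{2ka}\,\mathbb P_x(X_\tau\in L_{k+1}^z)+Ce^{(k+1)^2-k^3}.$$
So there is $k_0$ such that $\mathbb P_x(X_\tau\in L_{k+1}^z)\ge ce^{-2ka}$ for all $k\ge k_0$ and $x\in L_k^z$.

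With probability at least $c^ke^{-ak^2}$, the chain therefore starts in $L_{k_0}^z$ and moves through consecutive levels to $L_k^z$. Take $k=\lceil\sqrt{\log n}\rceil+1$, so that $ne^{-k^2}\to0$. By Lemma 3.1(iii), the chain then stays in $L_k^z$ for $n$ further steps with probability tending to $1$. Since $c^ke^{-ak^2}=n^{-a-o(1)}$, the claim follows as $a\downarrow a_z$. ∎

We can now describe long cycles. For large $n$, put $k_n=\lfloor\sqrt{\log n}\rfloor-1$. Let $D_k^*=\bigcup_{z\in Z^*}D_k^z$, and define the exceptional event

$$E_n=\{T>n,\text{ and }X_t\notin D_{k_n}^*\text{ for some }t\text{ with }n-1\le t<T\}.$$

**Lemma 3.6.** *We have*

$$\mathbb P(T>n)=n^{-\alpha_1+o(1)},\qquad \mathbb P(E_n)\le n^{-\alpha_2+o(1)}.\tag{3.6}$$

*Moreover, $p_j:=\mathbb P(T=j)$ splits into nonnegative parts $p_j=p_j'+p_j''$ with*

$$p_j'\le j^{-1-\alpha_1+o(1)},\qquad \sum_{j\le n}jp_j''\le n^{1-\alpha_2+o(1)}.\tag{3.7}$$

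*Proof.* Write $k=k_n$. Then $e^{k^2}=n^{1-o(1)}$ and $ne^{-k^2}\ge e^{2\sqrt{\log n}-1}$. Let $N=\sum_{j<k}N_j$. By Lemma 3.3 and Markov's inequality, $\sup_x\mathbb P_x(N\ge Ce^{k^2})\le1/2$. Iterating with the strong Markov property gives
$$\mathbb P(N\ge n)\le2\exp(-cne^{-k^2}).$$
This bound and the bound in (3.4) both decay faster than every power of $n$.

If $T>n$ and $N<n$, then one of $X_0,\dots,X_{n-1}$ lies in some $D_k^z$. Lemma 3.4 now gives the upper bound on $\mathbb P(T>n)$, and Lemma 3.5 gives the lower bound. If $z\in Z^*$ and the event in (3.4) does not occur, then the rest of the cycle stays in $D_k^z$, by Lemma 3.1(i). Hence

$$\mathbb P(E_n)\le\mathbb P(N\ge n)+Ce^{-k^3/2}+\sum_{z\notin Z^*}r_k(z)\le n^{-\alpha_2+o(1)}.$$

For (3.7), let $n$ be a large power of $2$, and set $p_j''=\mathbb P(\{T=j\}\cap E_n)$ for $n<j\le2n$. Set $p_j''=0$ for the finitely many remaining $j$. Summing (3.6) over dyadic blocks proves the second bound.

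On $\{T=j\}\setminus E_n$, the points $X_0,\dots,X_{j-2}$ avoid $H$, while $X_{j-2}\in D_k^*$ and $X_{j-1}\in H$. Lemma 3.1(iii) gives $p_j'\le Ce^{-k^2}\,\mathbb P(T>j-1)$, which proves the first bound. ∎

### 3.3. Proof of the Main Theorem

Call $t$ a *renewal time* if $t=0$ or $X_{t-1}\in H$, and let $u_t$ be the probability of this event. At a renewal time, (2.4) shows that the conditional law of $(X_{t+s})_{s\ge0}$, given $X_0,\dots,X_{t-1}$, lies between $c\,\mathbb P$ and $C\,\mathbb P$. Decomposing according to the last renewal time up to $n$, we obtain

$$c\le\sum_{j=0}^nu_{n-j}\,\mathbb P(T>j)\le C.\tag{3.8}$$

Let $R_n=u_0+\dots+u_n$. The upper bound in (3.8) gives $R_n\mathbb P(T>n)\le C$. Summing the lower bound gives $cn\le R_n\sum_{j\le n}\mathbb P(T>j)$. By (3.6),

$$R_n=n^{\alpha_1+o(1)}.\tag{3.9}$$

We need an estimate at each single time $n$. For renewal processes with infinite mean, tail bounds alone do not in general give local estimates [6, 12]. This is why (3.7) is needed. Below, $*$ denotes convolution of sequences.

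**Lemma 3.7.** *Let $b_j=(j+1)^{-\alpha_2}$ and $v=u*b$. Then $v_n\le n^{-\gamma+o(1)}$.*

*Proof.* By (3.6), $b_j\le C\,\mathbb P(T>j)$. So $v$ is bounded, by (3.8).

We use the standard size-biasing identity of renewal theory. If $n$ is a renewal time, the lengths of the preceding cycles sum to $n$. With $q_j=jp_j$, this gives

$$nu_n\le C\sum_{i+j+l=n}u_i\,q_j\,u_l.$$

Multiply $v_n=\sum_ju_{n-j}b_j$ by $n=(n-j)+j$ to obtain

$$nv_n\le C\sum_{j=1}^nq_j\,(u*v)_{n-j}+CR_nn^{1-\alpha_2}.\tag{3.10}$$

The last term is $n^{1-\gamma+o(1)}$. Fix $\theta\in(0,\gamma)$ and split the sum into three parts.

First, $(u*v)_m\le CR_n$ for $m\le n$, because $v$ is bounded. By (3.7) and (3.9), the terms $jp_j''$ contribute at most $n^{1-\gamma+o(1)}$.

Second, the terms $jp_j'$ with $j>n^{1-\theta}$ contribute at most
$$n^{-(1-\theta)\alpha_1+o(1)}\,R_n^2\sum_{j\le n}b_j=n^{1-\gamma+\theta\alpha_1+o(1)}.$$

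Third, consider the terms $jp_j'$ with $1\le j\le n^{1-\theta}$, and put $m=n-j$. In $(u*u*b)_m$, one of the two indices of $u$ is at most $m/2$. By symmetry, for large $n$,
$$(u*v)_m\le2\sum_{i\le m/2}u_iv_{m-i}\le2R_n\max_{n/4\le l<n}v_l.$$
The total coefficient of this maximum is
$$2R_n\sum_{j\le n^{1-\theta}}jp_j'\le n^{1-\theta(1-\alpha_1)+o(1)}=o(n).$$

Dividing (3.10) by $n$, we find $n_0$ such that
$$v_n\le n^{-\gamma+\theta}+\tfrac18\max_{n/4\le l<n}v_l\qquad(n\ge n_0).$$
Choose $K\ge2$ with $v_l\le Kl^{-\gamma+\theta}$ for $1\le l<n_0$. Since $4^{\gamma-\theta}\le4$, induction extends this bound to all $l\ge1$. Let $\theta\downarrow0$. ∎

*Proof of Theorem 2.1.* From any fixed starting point, $X_1$ has a density between two positive constants, by (2.4). It therefore suffices to treat the uniform start.

Fix $\kappa<\kappa'<1$. On $\{T>j\}\setminus E_j$ we have $X_j\in D_{k_j}^*$, so
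$$\operatorname{dist}(X_j,Z^*)\le C\varepsilon_{k_j}\le C\exp\big(-e^{(k_j-1)^2}\big)=\exp\big(-j^{1-o(1)}\big).$$
For large $n$ and $j>n^{\kappa'}$, this is less than $\exp(-n^\kappa)$. Decomposing according to the last renewal time gives

$$\mathbb P\big(\operatorname{dist}(X_n,Z^*)>\exp(-n^\kappa)\big)\le C\sum_{j\le n^{\kappa'}}u_{n-j}\,\mathbb P(T>j)+C\sum_{n^{\kappa'}<j\le n}u_{n-j}\,\mathbb P(E_j).$$

By (3.6), $\mathbb P(T>j)\le n^{\kappa'\gamma+o(1)}b_j$ in the first sum and $\mathbb P(E_j)\le n^{o(1)}b_j$ in the second. The right-hand side is thus at most $n^{\kappa'\gamma+o(1)}v_n$. Lemma 3.7 and $\kappa'\downarrow\kappa$ prove (2.2). Letting $\kappa\downarrow0$ proves (2.3).

Finally, let $z$ be a local minimizer with $f(z)=f^\sharp$, and let $\alpha$ be continuous at $f^\sharp$. Then $a_z=\alpha_2$. The same decomposition, Lemma 3.5 and (3.9) give

$$\mathbb P(X_n\in U_z)\ge c\sum_{j=0}^nu_{n-j}\,\mathbb P(T>j,\ X_j\in U_z)\ge R_n\,n^{-\alpha_2-o(1)}=n^{-\gamma-o(1)}.$$

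Since $U_z$ is at positive distance from $Z^*$, equality holds in (2.3). ∎

**Remark 3.8.** By (3.6), every cycle ends almost surely. The iterates therefore visit every set of positive measure infinitely often, which is the exploration property of [8]. In particular, the convergence is not almost sure. The chain also has no invariant probability measure: such a measure would have a density, yet be concentrated on $Z^*$ by Theorem 2.1. This is how a time-homogeneous chain avoids the equilibrium that prevents convergence at constant temperature.

## 4. Optimality of the Exponents

Let $\sigma$ be any universal Borel rule. We build wells that can be entered only by a jump whose landing density is controlled. Each well then has a mean holding time that, up to constants, does not depend on the other well present. Failure probabilities are bounded below by ratios of these holding times, and the ratios telescope.

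### 4.1. A Family of Two-Well Objectives

**Lemma 4.1.** *For every $M$, there is $g\in(0,1]$ such that $\{u>M:\sigma(u,g)>0\}$ has positive measure.*

*Proof.* Suppose not. Choose $f\in\mathcal F$ with $\eta\|\nabla^2f\|\le1/2$ and a nonglobal local minimizer $z$. Choose a gradient descent orbit $x_t\to z$ with $0<|G(x_t)|\le1$. For almost every sufficiently large constant $s$, we have $\sigma(f(x_t)+s,|G(x_t)|)=0$ for all $t$. For the objective $f+s$, the algorithm started at $x_0$ follows this orbit. This contradicts universality. ∎

Fix $a_0<a_1<\dots<a_{m+1}$. Apply Lemma 4.1 with $M=a_{m+1}+10\eta$, and put $\delta=\eta g$. By countable additivity, there are $\bar u>M$ and $\sigma_0>0$ for which

$$S=\{s\in(0,\delta):\sigma(\bar u-gs,g)\ge\sigma_0\}$$

has positive measure.

For large $R$, we define smooth radial profiles $\varphi_0,\dots,\varphi_{m+1}$, each describing a crater on top of a hill. On the collar $R-1\le r\le R+\delta$, all of them equal $\bar u-g(r-R)$. On each side of the collar, bring the slope monotonically to zero over a length $8\eta$, with second derivative at most $1/(4\eta)$ in absolute value, and continue by a constant. The outer constant is at least $\bar u-9\eta>a_{m+1}$. Call the inner constant $\bar h$. For $r\le R/2$, set

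$$\varphi_i(r)=a_i+(\bar h-a_i)\,\chi(2r/R),$$

where $\chi$ is smooth, $\chi(t)=t^2$ near $0$, $\chi'>0$ on $(0,1)$, and $\chi=1$ on $[1,\infty)$. For large $R$, the Hessian of each $\varphi_i(|x|)$ has norm at most $1/(4\eta)$.

On the torus of period $8R$, let $z=0$ and $z'=(4R,0,\dots,0)$. Let $B$ and $B'$ be the closed balls of radius $R$ about these points. For $1\le i\le m+1$, define $F_i$ by placing $\varphi_{i-1}$ at $z$ and $\varphi_i$ at $z'$, with the outer constant elsewhere.

All degenerate critical points lie in the flat regions. By the density of Morse functions, we can remove the degeneracy with an arbitrarily small $C^2$ perturbation supported away from the collars and the centers. We choose the perturbation inside each crater once for each profile. Then $F_i\in\mathcal F$ and $\eta\|\nabla^2F_i\|\le1/2$. Its only global minimizer is $z$, and its two lowest critical values are $a_{i-1}$ and $a_i$.

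Let $A$ be the set of points whose distance from $z$ or from $z'$ belongs to $R+S$.

**Lemma 4.2.** *For each $F_i$ and each $Q\in\{B,B'\}$, the following inequalities hold between measures on $Q$:*

$$P(x,dy)\le C\,P(x,A)\,dy\quad(x\notin Q),\qquad\qquad P(x,dy)\ge c\,dy\quad(x\in A).$$

*Proof.* The noise on $A$ is at least $\sigma_0$, so the second bound follows from (2.4).

For the first, lift to $\mathbb R^d$ and consider any lattice translate of $Q$, with center $\zeta$. The map $x\mapsto x^+$ is a homeomorphism of $\mathbb R^d$, since it is the identity plus a contraction. It sends the sphere of radius $R$ about $\zeta$ onto the sphere of radius $R+\delta$, and hence the exterior onto the exterior. Thus $|x^+-\zeta|>R+\delta$. The bound is now immediate if the noise at $x$ is $0$ or $\infty$.

Otherwise, let $w$ be the point at distance $R+\delta$ from $\zeta$ on the segment from $\zeta$ to $x^+$. Every point within $\delta$ of $w$ is at least as close to $x^+$ as every point of this translate of $Q$. The ball of radius $\delta$ about $w$ meets $\{y:|y-\zeta|\in R+S\}$ in a set of positive measure. By rotational symmetry, this measure does not depend on $x$. The Gaussian density on the translate of $Q$ is therefore at most $C$ times the Gaussian mass of $\{y:|y-\zeta|\in R+S\}$. Sum over all translates. ∎

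### 4.2. Proof of Theorem 2.2

Let $\lambda=1-1/n$ with $n\ge2$. For a ball $Q$ carrying the $i$-th crater, with exit time $\tau_Q$, define

$$M_i(n)=\int_Q\mathbb E_y\Big[\sum_{t<\tau_Q}\lambda^t\Big]dy.$$

This number does not depend on the objective outside $Q$, or on whether $Q$ is $B$ or $B'$. Clearly

$$|B|\le M_i(n)\le n|B|.\tag{4.1}$$

Run the algorithm on $F_i$ from a point of $A$, and put $\Gamma=\sum_{t\ge0}\lambda^t\,\mathbb P(X_t\in\cdot\,)$. Then $\Gamma(A)\ge1$ and $\lambda\Gamma P\le\Gamma$. Grouping the visits to $Q\in\{B,B'\}$ by their time of entry gives

$$\Gamma(Q)=\lambda\int_{\mathbb T\setminus Q}\Gamma(dx)\int_QP(x,dy)\,\mathbb E_y\Big[\sum_{t<\tau_Q}\lambda^t\Big].$$

By Lemma 4.2, with constants independent of $n$,

$$\Gamma(B)\le C\,\Gamma(A)M_{i-1}(n),\qquad \Gamma(B')\ge c\,\Gamma(A)M_i(n).\tag{4.2}$$

Universality implies $\Gamma(B)\sim n$ and $\Gamma(B')=o(n)$. Therefore, for large $n$,

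$$\frac{M_i(n)}{M_{i-1}(n)}\le\frac{C\,\Gamma(B')}{n}=o(1),\qquad 1\le i\le m+1.\tag{4.3}$$

Together with (4.1), this shows that $M_i(n)\to\infty$ for all $i\le m$.

For $1\le i\le m$, put $\gamma_i=\gamma_\sigma(a_{i-1},a_i)$. If $\gamma_i>1$, then $\Gamma(B')$ is bounded in $n$. By (4.2), so is $M_i(n)$, which we have just excluded. Hence $\gamma_i\le1$, and the definition of $\gamma_i$ gives $\Gamma(B')\le n^{1-\gamma_i+o(1)}$. Multiplying the inequalities (4.3) and using (4.1), we obtain

$$\frac1n\le\frac{M_m(n)}{M_0(n)}\le n^{-(\gamma_1+\dots+\gamma_m)+o(1)}.$$

Thus, for every finite increasing sequence $a_0<\dots<a_m$,

$$\sum_{i=1}^m\gamma_\sigma(a_{i-1},a_i)\le1.$$

Define $\alpha(b)$ as the supremum of these sums over all sequences ending at $b$. Then $0\le\alpha\le1$. Appending $b$ to a sequence that ends at $a<b$ gives $\alpha(b)\ge\alpha(a)+\gamma_\sigma(a,b)$. ∎

## 5. Conclusion and Future Directions

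State-dependent noise is by itself enough for global convergence. One fixed function of the objective value and the gradient norm replaces both the cooling schedule of simulated annealing and the global information used by AdaVar. The attainable exponents are described by probability distributions on the objective values, and two-stage rules attain them.

The results are asymptotic, and we make no claim of practical efficiency. The scales in B2 were chosen to give the sharp exponent together with the radius in (2.2), and they fall below machine precision after a few levels. The constants can also grow quickly with the dimension. It would be useful to find milder scales with good behavior over a finite horizon.

Two further questions remain open. First, A1 requires all critical points to be nondegenerate, whereas [8] needs this only at the global minimizer. We do not know whether an autonomous rule can converge algebraically for every real-analytic objective. Second, our rule uses exact values and gradients. Adaptive sampling methods already tie the batch size to the gradient norm [4], so one may ask whether a batch size that also depends on the loss can produce the same effect without added noise.

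## References

[1] C. Bao, L. Chen and W. Shao, *A stochastic gradient descent method for globally minimizing nearly convex functions*, arXiv:2505.03222.

[2] M. Benaïm and L. Miclo, *The asymptotic behavior of fraudulent algorithms*, arXiv:2401.12605.

[3] J.-P. Bouchaud, *Weak ergodicity breaking and aging in disordered systems*, J. Phys. I France 2 (1992).

[4] R. H. Byrd, G. M. Chin, J. Nocedal and Y. Wu, *Sample size selection in optimization methods for machine learning*, Math. Program. 134 (2012).

[5] T.-S. Chiang, C.-R. Hwang and S.-J. Sheu, *Diffusion for global optimization in $\mathbb R^n$*, SIAM J. Control Optim. 25 (1987).

[6] R. A. Doney, *One-sided local large deviation and renewal theorems in the case of infinite mean*, Probab. Theory Related Fields 107 (1997).

[7] J. Dong and X. T. Tong, *Replica exchange for non-convex optimization*, J. Mach. Learn. Res. 22 (2021).

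[8] B. Engquist, K. Ren and Y. Yang, *An algebraically converging stochastic gradient descent algorithm for global optimization*, arXiv:2204.05923.

[9] B. Engquist, K. Ren and Y. Yang, *Adaptive state-dependent diffusion for derivative-free optimization*, arXiv:2302.04370.

[10] S. Fedotov and D. Han, *Asymptotic behavior of the solution of the space dependent variable order fractional diffusion equation: ultra-slow anomalous aggregation*, arXiv:1902.03087.

[11] X. Gao, Z. Q. Xu and X. Y. Zhou, *State-dependent temperature control for Langevin diffusions*, arXiv:2011.07456.

[12] A. Garsia and J. Lamperti, *A discrete renewal theorem with infinite mean*, Comment. Math. Helv. 37 (1962/63).

[13] S. B. Gelfand and S. K. Mitter, *Recursive stochastic algorithms for global optimization in $\mathbb R^d$*, SIAM J. Control Optim. 29 (1991).

[14] S. Geman and C.-R. Hwang, *Diffusions for global optimization*, SIAM J. Control Optim. 24 (1986).

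[15] B. Hajek, *Cooling schedules for optimal annealing*, Math. Oper. Res. 13 (1988).

[16] E. Huynh and B. Engquist, *Convergence of a randomized Newton method in nonconvex optimization*, arXiv:2609.10465.

[17] I. Kontoyiannis and S. Meyn, *Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling*, arXiv:2609.06196.

[18] I. Pavlyukevich, *Lévy flights, non-local search and simulated annealing*, J. Comput. Phys. 226 (2007).

[19] M. Savov and B. Toaldo, *Semi-Markov processes, integro-differential equations and anomalous diffusion-aggregation*, arXiv:1807.07060.

[20] W. Tang and X. Y. Zhou, *Simulated annealing from continuum to discretization: a convergence analysis via the Eyring–Kramers law*, arXiv:2102.02339.

[21] S. Wojtowytsch, *Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis*, arXiv:2105.01650.
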